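# Disjoint Stable Matchings in Random Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how likely it is that a uniformly random Stable Matching instance, with $n$ men, $n$ women and complete lists, has several pairwise edge-disjoint stable matchings. As $n\to\infty$:

1. Two disjoint stable matchings exist with probability asymptotic to $2\pi n^{-2}(\ln n)\,e^{-(\ln n-\ln\ln n)^2}$.
2. Uniformly for $1\le k\le n-1$, the logarithm of the probability that $k+1$ of them exist is asymptotic to $kn\ln(1-\theta)$, where $\theta=(\ln n/(k\sqrt n))^{2/k}$.

The first result rests on an exact identity. Two disjoint stable matchings exist with the same probability that a man-proposing and a woman-proposing run of the Gale–Shapley algorithm, on two *independent* instances, propose along no common edge.

We also find the limit law of the number of pairs common to all stable matchings, and we show that the expected number of maximum-length chains of disjoint stable matchings is asymptotic to $e^{-1}n\ln n$.

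## 1 Introduction

An instance of Stable Matching consists of $n$ men and $n$ women, each with a strict ranking of the whole opposite side. In a *random instance* the $2n$ rankings are independent and uniform. All matchings in this paper are perfect.

**Definition 1.1 (Stable matching).** A man and a woman *block* a matching if each ranks the other above the partner assigned by the matching. A matching that no pair blocks is *stable*.

**Definition 1.2 (Packing number, fixed pair).** The *packing number* $\nu$ of an instance is the largest size of a family of pairwise edge-disjoint stable matchings. A pair is *fixed* if every stable matching contains it. We write $F$ for the number of fixed pairs.

Ganesh, HV, Nimbhorkar and Philip [5] compute $\nu$ in linear time. Their motivation is repeated assignment: $\nu$ is the number of rounds for which a market can be matched stably without repeating a pair. They also study random instances, where they use $\ln n$ as a likely upper bound on $\nu$. This bound comes from the number of stable partners of one person, which is typically about $\ln n$ [9, 13]. It leaves open what $\nu$ actually is.

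> **Random Disjoint Stable Matchings**
> **Given:** Integers $1\le k<n$.
> **Question:** What is the probability that a random instance has $\nu>k$?

It turns out that even a second round is very unlikely.

**Theorem 1.1.** *For a random instance, as $n\to\infty$,*
$$\Pr(\nu\ge2)=(1+o(1))\,\frac{2\pi\ln n}{n^2}\,\exp\big(-(\ln n-\ln\ln n)^2\big).$$

On the logarithmic scale, one formula describes the whole distribution.

**Theorem 1.2.** *For a random instance, as $n\to\infty$ and uniformly for $1\le k\le n-1$,*
$$\ln\Pr(\nu>k)=(1+o(1))\,kn\,\ln\left(1-\Big(\frac{\ln n}{k\sqrt n}\Big)^{2/k}\right).$$

Thus two disjoint stable matchings exist with probability $n^{-(1+o(1))\ln n}$, three with probability $n^{-(1+o(1))\sqrt n}$, and $n$ with probability $n^{-(1+o(1))n^2}$.

Since $\nu\ge2$ exactly when $F=0$, Theorem 1.1 concerns the extreme lower tail of $F$. We deduce it from a Poisson approximation that remains accurate in that tail.

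**Theorem 1.3.** *Let $T,T'$ be independent, each the maximum of $n$ independent exponential variables of mean one. Given $T,T'$, let $P$ be Poisson with mean $TT'$. For a random instance, as $n\to\infty$ and uniformly for $0\le f\le\ln^3n$,*
$$\Pr(F=f)=(1+o(1))\Pr(P=f)+O(e^{-\ln^3n}).$$
*Consequently $(F-\ln^2n)/\ln n$ converges in distribution to the sum of two standard Gumbel variables and one standard normal variable, all independent.*

The maximum-length chains of disjoint stable matchings are enumerated in [5]. It is shown there that their number exceeds $(n/\ln n)^{\ln n}$ with probability $O(\ln^2n/n^2)$. Our estimates give the true mean.

**Corollary 1.1.** *In a random instance, the expected number of maximum-length chains of disjoint stable matchings is $(e^{-1}+o(1))\,n\ln n$.*

### 1.1 Related Work

Fleiner, Frank and Király [3] show that $\nu$ is the least size of a set of pairs that meets every stable matching. Hence Theorem 1.2 also estimates the probability that *every* set of $k$ pairs is avoided by some stable matching. For hardness results in the roommates setting, see [1, 5].

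**Random instances.** The closest earlier result is due to Pittel, Shepp and Veklerov [14], who prove that $\mathbb E F\sim\ln^2n$. The mean does not determine how likely $F=0$ is, and we know of no earlier asymptotic estimate of $\Pr(\nu>k)$ for any $k\ge1$. For the number $N_0$ of stable matchings, Pittel [12] proves $\mathbb EN_0\sim e^{-1}n\ln n$, and Lennon and Pittel [10] prove $\mathbb EN_0^2=O(n^2\ln^2n)$.

**Techniques.** The comparison of proposals with coupon collecting is due to Wilson [16] and Knuth [8]. Our integral formula for chains extends Knuth's formula for one matching [8], and is related to the formula for two matchings in [10]. Reducing such integrals to simplex volumes is Pittel's method [12]. Lemma 3.3 is a standard switching estimate, included for completeness. The main additional ingredients are the identity in Lemma 3.1 and the use of chains with few rotations in Section 4.

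## 2 Preliminaries

We write $\ell=\ln n$ and assume that $n$ is large. All asymptotic estimates are uniform in the other parameters.

**Lattice structure.** For stable matchings, $M\preceq M'$ means that every man likes $M$ at least as much as $M'$. Every woman then likes $M'$ at least as much as $M$. This order is a distributive lattice, in which the join gives each man the worse of his two partners [6]. Its least element $M_o$ and its greatest element $M_z$ are produced by the man-proposing and woman-proposing Gale–Shapley algorithms [4].

Write $M\prec M'$ if $M\preceq M'$ and the two matchings are disjoint. A *chain* is a sequence $M_0\prec\dots\prec M_k$ of stable matchings. Let $N_k$ be the number of chains with $k+1$ members.

**Theorem 2.1** ([5], using [15])**.** *We have $\nu>k$ if and only if $N_k\ge1$.*

**Rotations.** For a stable matching $M$ and a man $i$, let $s_M(i)$ be the first woman on his list who prefers him to her partner in $M$, if there is one. Let $\mathrm{next}_M(i)$ be her partner. A cycle of the partial map $\mathrm{next}_M$, together with the partners of its men, is a *rotation exposed in $M$*. *Eliminating* it matches each man $i$ on the cycle to $s_M(i)$.

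**Theorem 2.2** ([7]; [6, Section 2.5])**.** *An instance has at most $n(n-1)/2$ rotations. They carry a partial order for which there is an order isomorphism $M\mapsto I(M)$ from stable matchings to down-sets. The rotations exposed in $M$ are the minimal ones outside $I(M)$, and eliminating one adds it to $I(M)$.*

**Two inequalities.** An $r$-regular bipartite graph with $n$ vertices on each side has at least $n!(r/n)^n$ perfect matchings [2].

If a function $Z$ of a uniform permutation of $r$ elements changes by at most $c$ under each transposition, then $\Pr(|Z-\mathbb EZ|\ge\lambda)\le2e^{-\lambda^2/(2rc^2)}$. This is Azuma's inequality for permutations; see [11].

## 3 Two Disjoint Stable Matchings

In this section we prove Theorems 1.3 and 1.1. We first separate the two Gale–Shapley runs, and then estimate how two independent runs overlap.

Let $Q$ be the graph of proposals in the man-proposing run. Thus $(m,w)\in Q$ exactly when $m$ ranks $w$ at least as high as $M_o(m)$. The *men's trace* $\tau$ consists of $Q$ together with each person's ranking of his or her neighbours in $Q$. It determines $M_o$, which we also denote by $M(\tau)$. Write $d(\cdot)$ for degrees in $Q$.

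Define the women's trace $\tau'$, its graph $Q'$, its matching $M(\tau')$ and its degrees $d'(\cdot)$ symmetrically. For any two traces, possibly from different instances, put
$$\omega(\tau,\tau')=\begin{cases}\prod_{(m,w)\in Q\cap Q'}d(w)\,d'(m)&\text{if }Q\cap Q'\subseteq M(\tau)\cap M(\tau'),\\0&\text{otherwise.}\end{cases}$$

**Lemma 3.1.** *In any one instance, $Q\cap Q'=M_o\cap M_z$ is the set of fixed pairs. A random instance has the two traces $\tau,\tau'$ with probability $\omega(\tau,\tau')\Pr(\tau)\Pr(\tau')$.*

*Proof.* Let $(m,w)\in Q\cap Q'$. Each of $m,w$ ranks the other at least as high as his or her best stable partner. So the pair would block any stable matching that omitted it, and it is therefore fixed. Fixed pairs lie in $M_o\cap M_z$, which is contained in $Q\cap Q'$. This proves the first statement, and hence the second when $\omega=0$.

The man-proposing run consults only what its trace records. So, for a trace $\tau$ that occurs at all, an instance has trace $\tau$ exactly when the following hold:

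- each man's list *begins* with his $Q$-neighbours, in the recorded order;
- each woman ranks her $Q$-neighbours in the recorded *relative* order.

Hence
$$\Pr(\tau)=\prod_m\frac{(n-d(m))!}{n!}\prod_w\frac1{d(w)!},$$
and symmetrically for $\tau'$.

Suppose that $\omega\ne0$. Having both traces is an intersection of $2n$ independent events, one for each list. For a man $m$, the trace $\tau$ prescribes a prefix of his list, and $\tau'$ prescribes the relative order of $d'(m)$ women.

If $m$ lies on no common edge, these two conditions concern disjoint sets of women. Given the first, the second then has probability $1/d'(m)!$.

Otherwise $m$ lies on exactly one common edge $(m,w)$. Since this edge is in $M(\tau')$, the trace $\tau'$ puts $w$ first among his $Q'$-neighbours. Given the prefix, that is automatic, and the remaining order has probability $1/(d'(m)-1)!$. So his list contributes an extra factor $d'(m)$. The women's lists are symmetric. ∎

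In particular, $\nu\ge2$ if and only if $F=0$, and we obtain the following identity.

**Corollary 3.1.** *For every $n$, $\Pr(\nu\ge2)$ equals the probability that $Q\cap Q'=\varnothing$ when $Q$ and $Q'$ come from independent random instances.*

The event of interest is rare, so we need to control a single run with a much smaller failure probability. Put $\Delta=\ell^{13}$, and call a trace *good* if all its degrees are at most $\Delta$.

**Lemma 3.2.** *The men's trace can be coupled with $T$ so that, with probability $1-O(e^{-\ell^3})$, it is good and $\big||Q|/n-T\big|\le n^{-1/4}$.*

*Proof.* Let each proposer continue until he is accepted. At each step he draws a uniformly random woman. If he has proposed to her before, the step is *wasted*. Otherwise he proposes, and she inserts him at a uniformly random position among her proposers so far. This generates the trace with the correct law, and the process stops once every woman has been drawn.

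Perform the steps at the times of a Poisson process of rate $n$. Each woman is then first drawn at an independent exponential time of mean one, so the process stops at a time distributed as $T$.

Let $N=\lceil2n\ell^3\rceil$. More than $N$ steps are needed with probability at most $ne^{-N/n}\le e^{-\ell^3}$. We consider only the first $N$ steps. If each step has conditional probability at most $p$ of having some property, then at least $r$ steps have it with probability at most $(eNp/r)^r$. Each of the following therefore holds with probability $1-O(e^{-\ell^3})$.

1. Every woman is drawn fewer than $\ell^4$ times, and every man loses his current partner fewer than $\ell^4$ times. Here we take $p=1/n$ and use a union bound over persons.
2. There are no $\ell^8$ consecutive refused proposals. Indeed, while the bounds in (1) hold, each proposal is accepted with probability at least $1/(\ell^4+1)$. So each man makes at most $(\ell^4+1)(\ell^8+1)\le\Delta$ proposals.
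3. At most $\sqrt n$ steps are wasted. Here we take $p=\Delta/n$, which is valid while the bound in (2) holds.
4. For every $r\le N$, the $r$th Poisson time is within $n^{-1/3}$ of $r/n$. This is Bernstein's inequality for sums of exponential variables.

Items (1) and (2) show that the trace is good. Items (3) and (4) give the estimate for $|Q|$. ∎

The next two lemmas estimate the probability that two sparse graphs miss each other.

**Lemma 3.3.** *Let $B\subseteq[r]^2$ have at most $b$ elements in each row and column, where $1\le b\le r/10$. A uniform permutation $\pi$ satisfies $(i,\pi(i))\notin B$ for all $i$ with probability $\exp(-|B|/r+O(b^2/r))$.*

*Proof.* We forbid the elements of $B$ one at a time. Let $\pi$ be uniform among the permutations avoiding some $B'\subseteq B$. Fix $(i,j)\notin B'$ and put $p=\Pr(\pi(i)=j)$.

If $\pi(i)=j$, then between $r-1-2b$ and $r-1$ indices $i'\ne i$ are such that exchanging $\pi(i)$ and $\pi(i')$ still avoids $B'$. Each permutation with $\pi(i)\ne j$ arises from at most one such exchange. Hence $p\le1/(r-2b)$. The same argument applies after conditioning on one value of $\pi$, so any two prescribed values occur together with probability $O(r^{-2})$.

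A permutation with $\pi(i)\ne j$ does arise from an exchange unless $(\pi^{-1}(j),\pi(i))\in B'$. This exception has probability $O(|B'|/r^2)=O(b/r)$. Thus $p(r-1)\ge1-p-O(b/r)$, and so $p=1/r+O(b/r^2)$.

Multiplying the $|B|\le rb$ resulting factors $1-p$ proves the lemma. ∎

**Lemma 3.4.** *Let $G,G'$ be bipartite graphs on the men and women, with degrees at most $\Delta$. Pin $f\le\ell^3$ men and $f$ women. Relabel the other men and the other women of $G'$ by independent uniform permutations. Then, with probability $(1+o(1))\exp(-|G||G'|/n^2)$, every common edge of the two graphs has both ends pinned.*

*Proof.* Put $r=n-f$, and permute the men first. With probability $1-O(f\Delta^2/n)$, no common edge joins a pinned woman to an unpinned man.

Let $B$ be the set of pairs $(w,w')$ of unpinned women such that some man is now adjacent to $w$ in $G$ and to $w'$ in $G'$. Each row and column of $B$ has at most $\Delta^2$ elements. No unpinned woman lies on a common edge exactly when the permutation of the women avoids $B$.

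Suppose that $w$ has $a$ unpinned neighbours in $G$ and $w'$ has $a'$ in $G'$. By the Bonferroni inequalities, they share an unpinned neighbour with probability $aa'/r+O(\Delta^4/r^2)$. Pinned men contribute at most $f\Delta^2$ pairs to $B$. Therefore
$$\mathbb E|B|=|G||G'|/n+O(f\Delta^2+\Delta^4).$$

Transposing two men changes $|B|$ by at most $2\Delta^2$. So $|B|$ is within $n^{2/3}$ of its mean, except with probability $e^{-n^{1/4}}$. When it is, Lemma 3.3 shows that $B$ is avoided with probability $(1+o(1))\exp(-|G||G'|/n^2)$. The exceptional probability is negligible in comparison, because $|G||G'|/n^2\le\Delta^2$. ∎

**Proof of Theorem 1.3.** By Lemmas 3.1 and 3.2,
$$\Pr(F=f)=\mathbb E\big[\omega(\tau,\tau')\,\mathbf 1\{|Q\cap Q'|=f\}\,\mathbf 1\{\tau,\tau'\text{ good}\}\big]+O(e^{-\ell^3}),$$
where $\tau,\tau'$ are independent. The law of $\tau'$ is invariant under relabelling. So fix two good traces, with $|Q|=qn$ and $|Q'|=q'n$, and average over a uniform relabelling of $\tau'$.

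Consider sequences $e_1,\dots,e_f$ of distinct edges of $M(\tau)$ and $e'_1,\dots,e'_f$ of distinct edges of $M(\tau')$. Give $e_s$ the weight $d(w)$ of its woman, and $e'_s$ the weight $d'(m)$ of its man. The required average is $1/f!$ times a sum over all such pairs of sequences. Each term is the product of the $2f$ weights, times the probability that the relabelling carries every $e'_s$ to $e_s$ and creates no other common edge.

The relabelling carries every $e'_s$ to $e_s$ with probability $((n-f)!/n!)^2=(1+o(1))n^{-2f}$. Given this, Lemma 3.4 bounds the probability of no other common edge by $(1+o(1))e^{-qq'}$. The bound is attained whenever the ends of $e_1,\dots,e_f$ span no further edge of $Q$.

The weights on $M(\tau)$ sum to $qn\ge n$, and those on $M(\tau')$ sum to $q'n\ge n$. If repetitions are allowed, the total weight of all pairs of sequences is therefore $(qn)^f(q'n)^f$. Every weight and every degree is at most $\Delta$. So the sequences with a repetition, or with a further edge of $Q$, carry a fraction $O(f^2\Delta^2/n)$ of this total. The average is thus
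$$(1+o(1))\,e^{-qq'}(qq')^f/f!.$$

Here $1\le q,q'\le\Delta$ and $f\le\ell^3$. Changing $q$ and $q'$ by at most $n^{-1/4}$ therefore changes this expression by a factor $1+o(1)$. Lemma 3.2, applied to both traces, gives the first assertion.

The variables $T-\ell$ and $T'-\ell$ converge to independent standard Gumbel variables. In particular $\Pr(P>\ell^3)\to0$, so the total variation distance between $F$ and $P$ tends to zero. Finally,
$$\frac{P-\ell^2}{\ell}=(T-\ell)+(T'-\ell)+\frac{(T-\ell)(T'-\ell)}{\ell}+\frac{P-TT'}{\ell}.$$
The third term tends to zero in probability. Since $TT'/\ell^2\to1$ in probability, the last term is asymptotically standard normal and independent of the first two. ∎

**Proof of Theorem 1.1.** By Theorem 1.3 with $f=0$, it suffices to evaluate $\mathbb Ee^{-TT'}$.

Since $\Pr(T\le t)=(1-e^{-t})^n$, discarding the values $T,T'<\ell-3\ln\ell$ costs $O(e^{-\ell^3})$. In the remaining range, $T$ has density $(1+o(1))\,ne^{-t}\exp(-ne^{-t})$.

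Let $W$ solve $We^W=n$. Write $T=W+\alpha$ and $T'=W+\beta$, and put $\psi(\alpha)=e^{-\alpha}-1+\alpha$. The contribution of the remaining range is
$$(1+o(1))\,W^2e^{-W^2-2W}\iint\exp\big(-W\psi(\alpha)-W\psi(\beta)-\alpha-\beta-\alpha\beta\big)\,d\alpha\,d\beta .$$
Both lower limits lie between $-3\ln\ell$ and $-2\ln\ell$, because $\ell-\ln\ell\le W\le\ell$. On this domain,
$$-\alpha-\beta-\alpha\beta\le(1+3\ln\ell)(|\alpha|+|\beta|),\qquad\psi(\alpha)\ge\tfrac13\min\{\alpha^2,|\alpha|\}.$$

Substitute $\alpha=s/\sqrt W$ and $\beta=s'/\sqrt W$. The integrand tends pointwise to $e^{-(s^2+s'^2)/2}$, and the two inequalities provide an integrable dominating function. So the double integral is $(1+o(1))2\pi/W$, and
$$\Pr(\nu\ge2)=(1+o(1))\,2\pi W e^{-W^2-2W}.$$

Lastly, $W=\ell-\ln\ell+(\ln\ell)/\ell+O((\ln\ell)^2/\ell^2)$. This gives $W^2+2W=(\ell-\ln\ell)^2+2\ell+o(1)$, and the theorem follows. ∎

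## 4 Many Disjoint Stable Matchings

We now prove Theorem 1.2. The upper bound is a first moment estimate for $N_k$. For the lower bound we count a class of chains that is large on average, but of which no single instance has many.

**The rate.** Define $h(z)=-\ln(1-e^{-z})$ for $z>0$. This function is decreasing and convex, and it satisfies
$$h(h(z))=z,\qquad h(z)\ge e^{-z},\qquad h(z)\ge\ln(1/z).$$
Also $h(z)\sim e^{-z}$ as $z\to\infty$, and $h(z)=\ln(1/z)+O(z)$ as $z\to0$. Since $|h'(z)|/h(z)\le1+1/z$,
$$z'-z=o(\min\{1,z\})\quad\Longrightarrow\quad h(z')\sim h(z).\tag{1}$$

From now on let
$$z=\frac{\ell-2\ln(\ell/k)}{k},\qquad R=kn\,h(z),\qquad K=e^{\sqrt\ell}.$$
Theorem 1.2 asserts that $\Pr(\nu>k)=e^{-(1+o(1))R}$.

We have $R\sim\ell^2$ for $k=1$ and $R\sim\sqrt n\,\ell$ for $k=2$. In general $R\ge kne^{-z}\ge kn^{1-1/k}/3$. Consequently
$$k\sqrt n=o(R)\ \text{ for }k\ge2,\qquad R\sim kn\ln k\ \text{ for }k>K.\tag{2}$$

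**An integral formula.** Generate the instance from independent uniform variables $X_{ij},Y_{ij}\in[0,1]$. Man $i$ prefers women $j$ with smaller $X_{ij}$, and woman $j$ prefers men $i$ with smaller $Y_{ij}$.

A *frame* is a sequence $(M_0,\dots,M_k)$ of pairwise disjoint matchings, not necessarily stable. Let $H$ be their union. Choosing the matchings one at a time shows that the number $L$ of frames satisfies
$$\prod_{t=0}^kn!\,(1-t/n)^n\le L\le(n!)^{k+1}.\tag{3}$$

Fix a frame. Let $x_{it}$ and $y_{jt}$ be the values that man $i$ and woman $j$ give to their partners in $M_t$. With the conventions $x_{i,-1}=y_{j,k+1}=0$, put
$$u_{it}=x_{it}-x_{i,t-1},\qquad v_{jt}=y_{jt}-y_{j,t+1}.$$

In a chain, all these increments are positive. If they are positive, no pair of $H$ blocks any $M_t$. A pair $(i,j)\notin H$ blocks some $M_t$ exactly when $(X_{ij},Y_{ij})$ lies in the *staircase* $\bigcup_t[0,x_{it})\times[0,y_{jt})$. The staircase has area
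$$a_{ij}=\sum_{t=0}^kx_{it}v_{jt}.$$
Therefore
$$\Pr(\text{the frame is a chain})=\int_\Omega\prod_{(i,j)\notin H}(1-a_{ij})\,du\,dv,\tag{4}$$
where $\Omega$ is given by $u,v\ge0$, $\sum_tu_{it}\le1$ for all $i$, and $\sum_tv_{jt}\le1$ for all $j$. We write $U_t=\sum_iu_{it}$ and $S_t=U_0+\dots+U_t=\sum_ix_{it}$.

**Lemma 4.1.** *For $1\le k\le n-1$, we have $\mathbb EN_k\le e^{-(1-o(1))R}$.*

*Proof.* Let $g(s)=\int_0^1e^{-sv}\,dv=(1-e^{-s})/s$. Then $1/(1+s)\le g(s)\le\min\{1,1/s\}$, and $sg(s)$ is increasing. Fix $\eta\in\{0,1\}$, to be chosen later.

*Integration over $v$.* We claim that the integral over $v$ in (4) is at most
$$e^{\eta n+o(R)}\prod_{t=0}^kg(S_t+\eta)^n.\tag{5}$$
Use $1-a\le e^{-a}$. Bound the indicator of $\sum_tv_{jt}\le1$ by $\exp(\eta-\eta\sum_tv_{jt})$, and integrate each $v_{jt}$ over $[0,1]$.

For $k>K$, first insert the missing factors $e^{-a_{ij}}$ with $(i,j)\in H$. This costs at most $e^{(k+1)n}=e^{o(R)}$ and gives (5).

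For $k\le K$, put $\delta_{jt}=S_t^{-1}\sum_{i:(i,j)\in H}x_{it}$, so that $\sum_j\delta_{jt}=k+1$. The integral over $v_{jt}$ is $g((1-\delta_{jt})S_t+\eta)$. Its ratio to $g(S_t+\eta)$ is at most $\min\{(1-\delta_{jt})^{-1},\,n+2\}$. This is at most $e^{2\delta_{jt}}$ when $\delta_{jt}\le1/2$, and for each $t$ at most $2(k+1)$ women have $\delta_{jt}>1/2$. The product of all the ratios is therefore $e^{O(k^2\ell)}=e^{o(R)}$, which again gives (5).

*Integration over $u$.* The vectors $(u_{it})_i$ with sum $U_t$ contribute the volume element $U_t^{n-1}dU_t/(n-1)!$. Let $\varphi(U)$ be the probability that a uniform point of the simplex $\{u\in\mathbb R_{\ge0}^n:\sum u_i=U\}$ lies in $[0,1]^n$. We retain only the constraints $u_{ik}\le1$ and $S_k\le n$. By (3) and (5), and since $k\ell=o(R)$,
$$\mathbb EN_k\le e^{\eta n+o(R)}\int_{0<S_0<\dots<S_k\le n}\varphi(U_k)\prod_{t=0}^kU_t^{n-1}g(S_t+\eta)^n\,dS.\tag{6}$$

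*Case 1: $k\ge2\ell/\ln\ell$.* Here $n=o(R)$, and we take $\eta=1$. We have $U_0\,g(S_0+1)\le1$, and for $t\ge1$,
$$U_t\,g(S_t+1)\le1-\frac{S_{t-1}+1}{S_t+1}.$$
By convexity of $h$, the integrand of (6) is at most $\exp(-(n-1)k\,h(z'))$, where $z'=\ln(n+1)/k$. The domain has volume at most $n^{k+1}=e^{o(R)}$.

It remains to note that $h(z')\sim h(z)$. For $k\le K$ this follows from (1), since $z'-z=O(\sqrt\ell/k)$. For $k>K$ both sides are asymptotic to $\ln k$.

*Case 2: $k<2\ell/\ln\ell$.* Here $z\to\infty$, and we take $\eta=0$. Let $\xi_1,\dots,\xi_n$ be independent exponential variables of mean $U/n$. Given their sum, they are uniform on a simplex. Since $\varphi$ is nonincreasing,
$$(1-e^{-n/U})^n=\mathbb E\,\varphi\Big(\sum\xi_i\Big)\ge\varphi(U)\Pr\Big(\sum\xi_i\le U\Big)\ge\varphi(U)/3 .$$
So the integrand of (6) is at most $3e^{-(n-1)\Phi}/(S_1\cdots S_k)$, where
$$\Phi=h(S_0)+h(n/U_k)+\sum_{t=1}^kh\big(\ln(S_t/S_{t-1})\big).$$
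The integral of $1/(S_1\cdots S_k)$ over the domain is $\int_0^n\ln^k(n/s)\,ds/k!=n$. Hence it suffices to show that $\Phi\ge(1-o(1))\varepsilon$, where $\varepsilon=kh(z)$.

We may assume $\Phi\le\varepsilon$. The first, second and last terms of $\Phi$ then give
$$S_0\ge h(\varepsilon),\qquad U_k\le n/h(\varepsilon),\qquad S_k\le e^\varepsilon U_k.$$
It follows that
$$\frac1k\ln\frac{S_k}{S_0}\le z+h(z)+\frac2k\ln\frac{\ell}{k\,h(\varepsilon)}.$$

If $k\le\sqrt\ell$, then $h(\varepsilon)\ge\ln(1/\varepsilon)=(1-o(1))\ell/k$. If $k>\sqrt\ell$, then $h(\varepsilon)\ge e^{-\varepsilon}$ bounds the last term by $(2\ln\ell)/k+2h(z)$. In both cases the right side is at most $z+o(1)$. Convexity and (1) now give $\Phi\ge kh(z+o(1))=(1-o(1))\varepsilon$. ∎

For very large $k$, a direct construction matches this bound.

**Lemma 4.2.** *For $K<k\le n-1$, we have $\Pr(\nu>k)\ge e^{-(1+o(1))R}$.*

*Proof.* Fix a frame. Require every man's list to begin with his partners in $M_0,\dots,M_k$, in that order. Require every woman to rank her partners in these matchings in the reverse relative order. Then the frame is a chain.

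This event has probability at least $(n(k+1))^{-n(k+1)}$, and the events for different frames are disjoint. The geometric mean of the numbers $1-t/n$ over $0\le t\le k$ is at least $(n!/n^n)^{1/n}\ge1/e$. So (3) gives $L\ge(n/e^2)^{n(k+1)}$.

Hence $\Pr(\nu>k)\ge(e^2(k+1))^{-n(k+1)}$, and the lemma follows from (2). ∎

**Typical chains.** For the next three lemmas assume $2\le k\le K$. By (2), $k^2\ell^4=o(R)$.

Put $\Lambda=\ell/k+2\ln\ell$, which is at most $\ell$. By continuity we can choose $\rho\in(0,1)$ with
$$\rho^k=c\Lambda^2/n,\qquad\text{where }c=1+\rho+\dots+\rho^k.$$
Then $z-\ln(1/\rho)=(\ln c+2\ln(k\Lambda/\ell))/k$.

For $k\le\sqrt\ell$, both $c$ and $k\Lambda/\ell$ tend to $1$. For larger $k$ the difference is $O((\ln k)/k)$. In either case (1) applies, and
$$(1-\rho)^{kn}=e^{-(1+o(1))R}.\tag{7}$$

Define $\sigma_t=(n/\Lambda)\rho^{k-t}$ for $0\le t\le k$. Put $\mu_0=\sigma_0$ and $\mu_t=\sigma_t-\sigma_{t-1}=(1-\rho)\sigma_t$ for $t\ge1$. The choice of $\rho$ gives $\sum_t1/\sigma_t=1/\Lambda$. Let
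$$\mathcal B=\Big\{w\in[0,\Lambda]^n:\ n/2\le\sum_iw_i\le n+2\sqrt n\Big\}.$$
Call $(u,v)$ *typical* if, for every $t$, both $(nu_{it}/\mu_t)_i$ and $(\sigma_tv_{jt})_j$ lie in $\mathcal B$. Call a chain typical if its increments are typical.

For typical $(u,v)$ we have $x_{it}\le\Lambda\sigma_t/n\le1$ and $y_{j0}\le1$, so $(u,v)\in\Omega$. Moreover $a_{ij}\le(k+1)\Lambda^2/n\le1/2$.

**Lemma 4.3.** *The expected number of typical chains is at least $e^{-(1+o(1))R}$.*

*Proof.* We first bound the volume of $\mathcal B$. Let $w_1,\dots,w_n$ be independent, with density $e^{-w}/(1-e^{-\Lambda})$ on $[0,\Lambda]$. Their mean is $m=1-\Lambda/(e^\Lambda-1)$ and their variance is at most $2$. By Chebyshev's inequality, $|\sum w_i-nm|\le2\sqrt n$ with probability at least $1/2$.

On this event $w\in\mathcal B$, and the joint density is at most $e^{-nm+2\sqrt n}(1-e^{-\Lambda})^{-n}$. Since $n\Lambda e^{-\Lambda}\le n^{1-1/k}/\ell$,
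$$\operatorname{vol}\mathcal B\ge\exp\big(n-O(n\Lambda e^{-\Lambda}+\sqrt n)\big)\ge\exp(n-o(R/k)).$$
So the typical region has volume
$$(\operatorname{vol}\mathcal B)^{2(k+1)}\prod_t\Big(\frac{\mu_t}{n\sigma_t}\Big)^n\ge(1-\rho)^{kn}\,(e^2/n)^{n(k+1)}\,e^{-o(R)}.$$

On this region,
$$\sum_{i,j}a_{ij}=\sum_tS_t\sum_jv_{jt}\le(k+1)\frac{(n+2\sqrt n)^2}{n},\qquad\sum_{i,j}a_{ij}^2\le(k+1)^2\Lambda^4 .$$
As $1-a\ge e^{-a-a^2}$ for $0\le a\le1/2$, the integrand of (4) is at least $e^{-n(k+1)-o(R)}$.

Finally, (3) gives $L\ge(n/e)^{n(k+1)}e^{-k(k+1)}$. Multiplying these three bounds and using (7) proves the lemma. ∎

**Sparse chains.** It remains to rule out that this expectation comes from a few instances with very many chains.

In a chain, call a rotation exposed in $M_t$ *free* if $t=k$, or if none of its men $i$ has $s_{M_t}(i)=M_{t+1}(i)$. Put $D=\lceil k\ell^3\rceil$. Call the chain *sparse* if each $M_t$ has at most $D$ free rotations.

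**Lemma 4.4.** *Every instance has at most $n^{2D(k+1)}$ sparse chains with $k+1$ members.*

*Proof.* Choose $M_k,M_{k-1},\dots,M_0$ in this order. For $t<k$, let $\mathcal L$ be the set of stable matchings $M\prec M_{t+1}$. For $t=k$, let $\mathcal L$ consist of all stable matchings. The set $\mathcal L$ is closed downwards and under joins. So, if it is nonempty, it equals $\{M:M\preceq M^*\}$ for some $M^*$.

A member $M$ of $\mathcal L$ is determined by the minimal elements of $I(M^*)\setminus I(M)$. By Theorem 2.2, each of these rotations is exposed in $M$, and eliminating it gives another member of $\mathcal L$. Each is therefore free.

In a sparse chain, $M_t$ is thus determined by $M_{t+1}$ (if $t<k$) and a set of at most $D$ rotations. There are at most $n^{2D}$ such sets. ∎

**Lemma 4.5.** *Condition on a given frame being a chain with given typical increments. Then it is sparse with probability at least $1/2$.*

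*Proof.* Under the conditioning, the points $(X_{ij},Y_{ij})$ with $(i,j)\notin H$ are independent. Each is uniform on the complement of its staircase, with density between $1$ and $2$.

Fix $t$, and put $x_{i,k+1}=1$. Let $\gamma$ be the partial map $\mathrm{next}_{M_t}$, made undefined at the men $i$ with $s_{M_t}(i)=M_{t+1}(i)$ when $t<k$. The free rotations of $M_t$ are the cycles of $\gamma$. The value $\gamma(i)$ depends only on the points with first index $i$, so these values are independent.

Suppose that $\gamma(i)$ is the partner of woman $j$ in $M_t$. Then $(i,j)\notin H$, and
$$x_{it}<X_{ij}<x_{i,t+1},\qquad y_{j,t+1}<Y_{ij}<y_{jt}.$$
Indeed, the first inequality follows from the stability of $M_t$, and the last from the definition of $s_{M_t}$. For $t<k$, the second holds because $M_{t+1}(i)$ prefers $i$ to her partner in $M_t$, and the third follows from the stability of $M_{t+1}$. For $t=k$ these two are trivial.

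Write $X_{ij}=x_{it}+\xi$. No other woman $j'$ with $(i,j')\notin H$ can have her point in the box
$$(x_{it},\,x_{it}+\xi)\times(y_{j',t+1},\,y_{j't}),$$
since she would precede $j$ as a candidate for $s_{M_t}(i)$. This box misses her staircase, so it has probability at least $\xi v_{j't}$.

Typicality gives $v_{jt}\le\Lambda/\sigma_t$. It also gives $\sum_{j'}v_{j't}\ge(n/2-(k+2)\Lambda)/\sigma_t$, where the sum is over these other women. So $\gamma(i)$ takes any given value with probability at most
$$\int_0^\infty2v_{jt}\exp\Big(-\xi\sum_{j'}v_{j't}\Big)\,d\xi\le\frac{2\Lambda}{n/2-(k+2)\Lambda}\le\frac{5\ell}{n}.$$

A given man lies on a cycle of length $r$ with probability at most $5\ell/n$. To see this, follow $\gamma$ from him for $r-1$ steps and apply the bound to the final step. The expected number of cycles is therefore at most $\sum_{r\le n}5\ell/r\le5\ell(1+\ell)$.

Summed over all $t$, this is at most $D/2$. Markov's inequality completes the proof. ∎

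**Proof of Theorem 1.2.** The upper bound follows from Theorem 2.1 and Lemma 4.1. The lower bound is Theorem 1.1 for $k=1$, and Lemma 4.2 for $k>K$.

Let $2\le k\le K$. By Lemmas 4.3 and 4.5, the expected number of sparse chains is at least $e^{-(1+o(1))R}$. This number is zero when $\nu\le k$. By Lemma 4.4 it never exceeds $e^{O(k^2\ell^4)}=e^{o(R)}$. Hence $\Pr(\nu>k)\ge e^{-(1+o(1))R}$. ∎

## 5 Counting Max-length Chains

When $\nu=1$, the maximum-length chains are just the individual stable matchings. We show that the remaining instances contribute negligibly to the mean.

**Proof of Corollary 1.1.** The number of maximum-length chains is $N_{\nu-1}$, and
$$|N_{\nu-1}-N_0|\le N_0\,\mathbf 1\{\nu\ge2\}+\sum_{k=1}^{n-1}N_k .$$
By Cauchy–Schwarz, Theorem 1.1 and the bound $\mathbb EN_0^2=O(n^2\ell^2)$ of [10], the first term has expectation $o(1)$. By Lemma 4.1 and (2), the sum has expectation at most $e^{-(1-o(1))\ell^2}+ne^{-\sqrt n}=o(1)$.

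Thus $\mathbb EN_{\nu-1}=\mathbb EN_0+o(1)$, and $\mathbb EN_0\sim e^{-1}n\ln n$ by [12]. ∎

## 6 Conclusion

A random instance almost never has two disjoint stable matchings. We found the probability of this event up to a factor $1+o(1)$, and the logarithm of the probability of every larger packing number up to the same factor.

The sharper result uses the fact that the two Gale–Shapley runs meet only in the fixed pairs. We have no corresponding identity for three matchings, and determining $\Pr(\nu\ge3)$ up to a factor $1+o(1)$ remains open.
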